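\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\DKL}{D_{KL}}
\newcommand{\sL}{\mathscr L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ep}{\epsilon}
\newcommand{\vol}{\mathrm{vol}}
\providecommand{\newblock}{}

\title[Convergence of diffusion map particle systems]
{A direct proof of convergence for diffusion map particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct proof of the theorem of Li and Marzouk that a diffusion map
particle system (DMPS) approaches its target in Kullback--Leibler divergence at
rate $e^{-t}$, up to an error of the order of the bandwidth. The proof treats
the bandwidth as a time variable. Duhamel's formula and the Cauchy--Schwarz
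inequality then bound the entropy dissipation from below, with no need to
compare the inverse of the generator with the inverse of its approximation. The
argument is self-contained, and its constants depend only on the target.
\end{abstract}

\maketitle

\section{Introduction}

Interacting particle systems offer a way to sample from a distribution by
deterministic transport. In Laplacian-adjusted Wasserstein gradient descent
(LAWGD) \citep{Chewi}, particles interact through the inverse of the Langevin
operator $\sL$, and the Kullback--Leibler (KL) divergence to the target decays
like $e^{-t}$. When only samples of the target are available, diffusion maps
\citep{CL} supply a substitute $L_\ep$ for $\sL$, built from a Gaussian kernel
of bandwidth $\ep$. \citet{LM} combine the two into a generative model, DMPS.
Their main result, Theorem~6.1, states that at the population level the
substitution adds only $\mathcal O(\ep)$ to the KL bound.

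Their argument is perturbative. It quotes the pointwise bias estimate for
diffusion maps, takes $L_\ep^{-1}$ to be bounded, expands $\sL^{-1}$ in a
Neumann series, and applies $\sL$ to the remainder. Since $\sL$ is unbounded,
making this rigorous calls for bounds on derivatives of the evolving density,
uniform in $t$ and $\ep$. It also calls for a spectral gap for $L_\ep$, uniform
in $\ep$.

In this paper we show that all of these ingredients can be dropped. If $f$ is
the density and $u=L_\ep^{-1}f$, the entropy dissipation is essentially
$\langle \sL u,L_\ep u\rangle$, in which no inverse appears. Only a lower bound
is needed, and it follows from a single identity, \eqref{duhamel} below. The one
estimate that we need about the kernel is obtained by differentiating a
Gaussian.

\section{Notation and preliminaries}\label{sec:notation}

The target is a probability measure $d\pi=e^{-V}d\vol$ on a compact
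$m$-dimensional manifold $\cD\subset\mathbb R^d$. As usual for diffusion maps,
this means that $\cD$ is smooth, connected and without boundary, and that $V$ is
smooth. This is the setting of the uniform bias estimate, the integration by
parts and the simple zero eigenvalue used by \citet{LM}. Derivatives are
intrinsic to $\cD$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
inner product and norm of $L^2(\pi)$, and $\bar u=\int u\,d\pi$. Positive
constants $c,C$ depend only on $\cD$ and $V$ and may change from line to line.
The bandwidth $\ep\le 1/2$ is always smaller than such a constant.

The operator $\sL=-\Delta+\nabla V\cdot\nabla$ satisfies
$\langle\sL u,v\rangle=\langle\nabla u,\nabla v\rangle$. Its spectrum is
discrete, and its first nonzero eigenvalue $\kappa$ gives the Poincar\'e
inequality $\kappa\|u-\bar u\|^2\le\|\nabla u\|^2$. The operators $e^{-s\sL}$
are self-adjoint contractions.

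For a probability measure $\mu=f\pi$ and $0\le\theta\le1/2$,
\begin{equation}\label{log}
 \DKL(\mu\|\pi)\le\log\|f\|^2\le(1-\theta)\|f-1\|^2+\theta^2 .
\end{equation}
The first inequality is Jensen's. For the second, apply $\log y\le y-1$ to
$y=(1-\theta)\|f\|^2$, and use $\|f\|^2=1+\|f-1\|^2$ and
$-\log(1-\theta)\le\theta+\theta^2$.

\section{A review of diffusion map particle systems}

\subsection{Kernel construction}\label{sec:kernel}
For $s>0$ let $g_s(x,y)=c_ms^{-m/2}e^{-|x-y|^2/4s}$, where $c_m$ normalizes the
Gaussian on $\mathbb R^m$. Set
\begin{align*}
 q_s(x)&=\int g_s(x,y)\,d\pi(y), &
 M_s(x,y)&=\frac{g_s(x,y)}{\sqrt{q_s(x)q_s(y)}},\\
 p_s(x)&=\int M_s(x,y)\,d\pi(y), &
 P_s(x,y)&=\frac{M_s(x,y)}2\Bigl(\frac1{p_s(x)}+\frac1{p_s(y)}\Bigr).
\end{align*}
Thus $P_s$ is the average of the forward and backward kernels of \citet{LM}.
Define
\[
 T_su(x)=\int P_s(x,y)u(y)\,d\pi(y),\qquad L_\ep=\frac{\mathrm{Id}-T_\ep}{\ep}.
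\]

The operator $T_\ep$ has a smooth symmetric kernel, so it has an orthonormal
eigenbasis $(\phi_i)_{i\ge0}$ with eigenvalues $\lambda_i\to0$. The largest,
$\lambda_0$, is at least $\langle1,T_\ep1\rangle=1$. DMPS uses the
pseudo-inverse
\[
 L_\ep^{-1}f=\sum_{i\ge1}\frac{\ep}{1-\lambda_i}\langle f,\phi_i\rangle\phi_i .
\]
We will see that $\lambda_i<1$ for $i\ge1$, so this is a bounded operator. The
function $u=L_\ep^{-1}f$ is characterized by
\begin{equation}\label{decomp}
 f=L_\ep u+a\phi_0,\qquad u\perp\phi_0,\qquad a=\langle f,\phi_0\rangle .
\end{equation}
Written as $u=\ep(f-a\phi_0)+T_\ep u$, this shows that $L_\ep^{-1}$ preserves
smoothness and, for fixed $\ep$, is bounded on the Sobolev space $H^1$. We do
not assume that $\phi_0$ is constant, since the averaged kernel need not be
Markov.

\subsection{The generated process}\label{sec:process}
The law $\hat\mu_t=f_t\pi$ of the particles starts from $\mu_0$ and solves
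\begin{equation}\label{flow}
 \partial_t\hat\mu_t=\dive\bigl(\hat\mu_t\nabla L_\ep^{-1}f_t\bigr).
\end{equation}
As in \citet{LM}, solutions are classical, so that one may differentiate under
the integral sign. This gives (see Appendix~\ref{app:regularity})
\begin{equation}\label{entropy}
 \partial_t\DKL(\hat\mu_t\|\pi)=-I(f_t),\qquad
 I(f):=\langle\nabla f,\nabla L_\ep^{-1}f\rangle .
\end{equation}
Nothing else about the process will be used.

We have scaled the Gaussian so that $L_\ep\to\sL$. \citet{LM} print the kernel
$e^{-|x-y|^2/2\ep}$, whose operator is $\frac12L_{\ep/2}$ in our notation. That
choice gives the flow \eqref{flow} with bandwidth $\ep/2$, run at twice the
speed. Theorem~\ref{thm:main} therefore covers it too, with $e^{-2t}$ in place
of $e^{-t}$.

\section{The bandwidth as a time variable}

As a function of $(s,x)$, $T_su$ nearly solves the heat equation. Denote the
residual by $R_su=(\partial_s+\sL)T_su$. The following bound is proved in
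Appendix~\ref{app:residual}.

\begin{lemma}\label{lem:residual}
For smooth $u$, the function $T_su(x)$ extends smoothly to $[0,1]\times\cD$ with
$T_0u=u$, and
\[
 \eta:=\sup_{0<s\le\ep}\|R_su\|\le C\sqrt\ep\,\|\nabla u\|+C\ep\|u\| .
\]
\end{lemma}

The next lemma is the heart of the proof. It says that, up to the residual,
$\langle\sL u,L_\ep u\rangle$ dominates $\|L_\ep u\|^2$.

\begin{lemma}\label{lem:key}
For smooth $u$, define $N\ge0$ by
$N^2=\frac1\ep\int_0^\ep\|e^{-s\sL/2}\sL u\|^2\,ds$. Then
\[
 \|L_\ep u\|\le N+\eta,\qquad
 \langle\sL u,L_\ep u\rangle\ge N(N-\eta),\qquad
 \|\nabla u\|\le CN .
\]
\end{lemma}

\begin{proof}
The function $w_s=u-T_su$ solves $(\partial_s+\sL)w_s=\sL u-R_su$ with $w_0=0$.
By Duhamel's formula,
\begin{equation}\label{duhamel}
 L_\ep u=\frac1\ep\int_0^\ep e^{-s\sL}\bigl(\sL u-R_{\ep-s}u\bigr)\,ds .
\end{equation}
Write $e^{-s\sL}$ as the square of the self-adjoint contraction $e^{-s\sL/2}$.
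Taking the norm of \eqref{duhamel}, or its inner product with $\sL u$, gives the
first two inequalities by Cauchy--Schwarz. Expanding $u$ in eigenfunctions of
$\sL$ gives the third:
\[
 N^2=\Bigl\langle\sL u,\frac{\mathrm{Id}-e^{-\ep\sL}}\ep\,u\Bigr\rangle
 \ge\frac{1-e^{-\ep\kappa}}\ep\|\nabla u\|^2
 \ge(1-e^{-\kappa})\|\nabla u\|^2. \qedhere
\]
\end{proof}

\section{Convergence analysis}

We can now prove Theorem~6.1 of \citet{LM}.

\begin{theorem}\label{thm:main}
Let $\pi$ be supported on a compact manifold, as in
Section~\ref{sec:notation}. There are $\ep_0,C>0$, depending only on $\pi$, with
the following property. If $0<\ep\le\ep_0$ and the generated process
\eqref{flow} has a twice differentiable density $d\hat\mu_t/d\pi$ for all $t$,
then
\[
 \DKL(\hat\mu_t\|\pi)\le\DKL(\mu_0\|\pi)\,e^{-t}+C\ep\,(1-e^{-t})
 \qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{The discarded eigenfunction is nearly constant.}
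Let $\phi$ be a unit eigenfunction of $T_\ep$ with eigenvalue $\lambda\ge1$. It
is smooth, and
$\langle\sL\phi,L_\ep\phi\rangle=\frac{1-\lambda}\ep\|\nabla\phi\|^2\le0$. The
two lemmas, applied to $\phi$, give $N\le\eta$ and hence
$\|\nabla\phi\|\le C\sqrt\ep\|\nabla\phi\|+C\ep$. For small $\ep$, with the
Poincar\'e inequality,
\begin{equation}\label{ground}
 \|\nabla\phi\|\le C\ep,\qquad \|\phi-\bar\phi\|\le C\ep,\qquad
 |\bar\phi|\ge\tfrac12 .
\end{equation}
In particular this holds for $\phi_0$. If $u\perp\phi_0$, then
$\bar u\,\bar\phi_0=-\langle u-\bar u,\phi_0\rangle$, so
\begin{equation}\label{poincare}
 \|u\|\le3\|u-\bar u\|\le C\|\nabla u\| .
\end{equation}
No unit vector satisfies both \eqref{ground} and \eqref{poincare} when $\ep$ is
small. Hence $\lambda_i<1$ for $i\ge1$, as claimed in Section~\ref{sec:kernel}.

\emph{The dissipation controls the entropy.}
Let $f$ be smooth with $\bar f=1$, and apply the two lemmas to
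$u=L_\ep^{-1}f$. By \eqref{poincare}, $\eta\le C\sqrt\ep\,N$. Taking means in
\eqref{decomp} gives $|a|\le2(1+\|L_\ep u\|)\le C(1+N)$. Since $1$ is the
constant closest to $f$, \eqref{decomp} and \eqref{ground} yield
\begin{align*}
 \|f-1\|&\le\|L_\ep u\|+|a|\,\|\phi_0-\bar\phi_0\|
   \le(1+C\sqrt\ep)N+C\ep,\\
 I(f)&=\langle\sL u,L_\ep u\rangle+a\langle\nabla u,\nabla\phi_0\rangle
   \ge(1-C\sqrt\ep)N^2-C\ep N .
\end{align*}
Square the first line, use $\ep N\le\ep+\ep N^2$ in both, and eliminate $N^2$.
The result is
\begin{equation}\label{coercive}
 I(f)\ge(1-C\sqrt\ep)\|f-1\|^2-C\ep .
\end{equation}
Both sides are continuous on $H^1$, so \eqref{coercive} holds for every
$f\in H^1$ with $\bar f=1$, and in particular for $f_t$. Now \eqref{entropy} and
\eqref{log}, with $\theta=C\sqrt\ep$, give
\[
 \partial_t\DKL(\hat\mu_t\|\pi)\le-\DKL(\hat\mu_t\|\pi)+C\ep .
\]
Multiply by $e^t$ and integrate.
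\end{proof}

The relative error $\sqrt\ep$ in \eqref{coercive} costs only its square in
\eqref{log}. This is why a first-order bound on the residual suffices for both
the rate $e^{-t}$ and the error $\mathcal O(\ep)$.

\section{Related work}

The theorem is due to \citet{LM}, and theirs is the only earlier proof that we
know. It aims at the two-sided estimate
$I(f_t)=\|f_t-1\|^2+\mathcal O(\ep)$. Such an estimate cannot be uniform over
densities: by \eqref{decomp}, $I(f)$ is $\ep\|\nabla f\|^2$ plus a quadratic
form that is bounded on $L^2(\pi)$ for fixed $\ep$. The unbounded term has a
favorable sign, and the one-sided estimate \eqref{coercive} never has to control
it.

The printed proof of \citet{LM} occupies less space than ours, because it quotes
or assumes its analytic inputs. If those inputs are granted, namely
$\|(\sL-L_\ep)f_t\|\le C\ep$, $\|L_\ep^{-1}\|\le C$ and $\phi_0=1$, then
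\eqref{coercive} for $f=f_t$ takes one line and no series:
\[
 I(f)=\|f-1\|^2+\bigl\langle(\sL-L_\ep)f,\,L_\ep^{-1}(f-1)\bigr\rangle
 \ge\|f-1\|^2-C\ep\|f-1\| .
\]
Our two lemmas make it unnecessary to establish any of these inputs.

The entropy identity \eqref{entropy}, and its use together with
$\DKL\le\log(1+\chi^2)$ and Gr\"onwall's inequality, come from \citet{Chewi},
who treat the exact inverse. \citet{Xu} analyze a Koopman-based variant of DMPS.
They assume a relative error bound on the dissipation and a uniform bound on the
spectral tail of $f_t$. Together these play the role of \eqref{coercive}, which
we prove here for DMPS.

Correcting an approximate heat kernel by Duhamel's formula is the classical
parametrix method; see \citet[Chapter~3]{Rosenberg}. Comparing a Gaussian kernel
operator with the heat semigroup, in place of its generator, is also an
established idea \citep{BN,SWW,WR}. Closest to Lemma~\ref{lem:residual} is a
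one-step estimate of \citet{CW}, of order $\ep^{3/2}$ in the supremum norm for
Lipschitz functions, which they derive from the heat kernel expansion. The use
of the geodesic flow in Appendix~\ref{app:residual} is standard; see, for
example, \citet{BIK}. What we add is the pairing of \eqref{duhamel} with
$\sL u$, and the observation that this pairing controls both the dissipation and
the discarded eigenfunction.

\section{Conclusion}

The convergence bound for DMPS follows from Duhamel's formula in the bandwidth
and the Cauchy--Schwarz inequality. The proof needs no perturbation of inverses,
no spectral convergence theorem and no estimate on the evolving density. Like
the original theorem, it concerns the population limit in continuous time.
Finite samples, discrete time and manifolds with boundary are not treated.

\begin{thebibliography}{99}

\bibitem[Belkin and Niyogi(2007)]{BN}
M.~Belkin and P.~Niyogi.
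Convergence of Laplacian eigenmaps.
\emph{Advances in Neural Information Processing Systems}, 19, 2007.

\bibitem[Burago et~al.(2014)]{BIK}
D.~Burago, S.~Ivanov, and Y.~Kurylev.
A graph discretization of the Laplace--Beltrami operator.
\emph{Journal of Spectral Theory}, 4:675--714, 2014.

\bibitem[Cheng and Wu(2026)]{CW}
X.~Cheng and N.~Wu.
Learning manifold diffusion semigroups from graph transition matrices.
arXiv:2605.25383, 2026.

\bibitem[Chewi et~al.(2020)]{Chewi}
S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, and P.~Rigollet.
SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Coifman and Lafon(2006)]{CL}
R.~R. Coifman and S.~Lafon.
Diffusion maps.
\emph{Applied and Computational Harmonic Analysis}, 21:5--30, 2006.

\bibitem[H\"ormander(1985)]{Hormander}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators III}.
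Springer, 1985.

\bibitem[Li and Marzouk(2023)]{LM}
F.~Li and Y.~Marzouk.
Diffusion map particle systems for generative modeling.
arXiv:2304.00200, 2023.

\bibitem[Rosenberg(1997)]{Rosenberg}
S.~Rosenberg.
\emph{The Laplacian on a Riemannian Manifold}.
Cambridge University Press, 1997.

\bibitem[Smolyanov et~al.(2004)]{SWW}
O.~G. Smolyanov, H.~v. Weizs\"acker, and O.~Wittich.
Chernoff's theorem and discrete time approximations of Brownian motion on
manifolds.
arXiv:math/0409155, 2004.

\bibitem[Wormell and Reich(2020)]{WR}
C.~L. Wormell and S.~Reich.
Spectral convergence of diffusion maps: improved error bounds and an alternative
normalisation.
arXiv:2006.02037, 2020.

\bibitem[Xu et~al.(2025)]{Xu}
Y.~Xu, F.~Li, M.~Fujisawa, X.~Cheng, Y.~Marzouk, and I.~Ishikawa.
Generative modeling through Koopman spectral analysis: an operator-theoretic
perspective.
arXiv:2512.18837, 2025.

\end{thebibliography}

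\appendix

\section{Computing the residual}\label{app:residual}

Here we prove Lemma~\ref{lem:residual}.

\subsection{Smoothness at zero bandwidth}
We use Laplace's method in the following form. If $F$ is smooth on
$[0,1]\times\cD\times\cD$, then
\begin{equation}\label{laplace}
 \int g_s(x,y)F(s,x,y)\,d\pi(y)
\end{equation}
extends smoothly to $[0,1]\times\cD$, with value $e^{-V(x)}F(0,x,x)$ at $s=0$.

To see this, cut off near $y=x$; the rest vanishes to infinite order at $s=0$.
Locally in $x$, the Morse lemma with parameters
\citep[Appendix~C.6]{Hormander} provides coordinates $z\in\mathbb R^m$ for $y$,
depending smoothly on $x$, in which $|x-y|^2=|z|^2$. Their Jacobian at $z=0$ is
then one. The integral becomes $(e^{s\Delta_z}\tilde F)(s,x,0)$, where
$\tilde F$ is smooth and compactly supported in $z$, and
$\tilde F(0,x,0)=e^{-V(x)}F(0,x,x)$. This Euclidean heat evolution is smooth up
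to $s=0$.

Consequently $q_s$, $p_s$ and $T_su$ are smooth up to $s=0$, with $q_0=e^{-V}$,
$p_0=1$ and $T_0u=u$. Moreover
\[
 P_s=g_s\,b,\qquad b\text{ smooth},\qquad b(0,x,y)=e^{(V(x)+V(y))/2}.
\]
Next,
\[
 T_s1(x)-1=\frac12\int M_s(x,y)\Bigl(\frac1{p_s(y)}-\frac1{p_s(x)}\Bigr)d\pi(y).
\]
The bracket is $s$ times a smooth function that vanishes at $y=x$. By
\eqref{laplace}, $T_s1-1$ is $s^2$ times a smooth function. Hence
$|R_s1|\le Cs$.

\subsection{Differentiating the Gaussian}
All spatial derivatives act on $x$. Split $x-y=\tau+n$ into parts tangent and
normal to $\cD$ at $x$; by Taylor's formula and compactness,
$|n|\le C|x-y|^2$. The mean curvature vector $H=\Delta x$ is normal, so
$\nabla|x-y|^2=2\tau$ and $\Delta|x-y|^2=2m+2H\cdot n$. The kernel of $R_s$ is
therefore
\[
 (\partial_s+\sL)(g_sb)
 =g_s\Bigl[\Bigl(\frac{|n|^2}{4s^2}+\frac{H\cdot n}{2s}\Bigr)b
 +\frac{\tau\cdot(2\nabla b-b\nabla V)}{2s}+(\partial_s+\sL)b\Bigr].
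\]
The middle term is bounded, because $2\nabla b=b\nabla V$ at $s=0$. Thus
\[
 |R_s(x,y)|\le C\Bigl(1+\frac{|x-y|^4}{s^2}\Bigr)g_s(x,y)\le Cg_{2s}(x,y).
\]
Now write $R_su(x)=\int R_s(x,y)(u(y)-u(x))\,d\pi(y)+u(x)R_s1(x)$. Since
$q_{2s}\le C$, the Cauchy--Schwarz inequality gives
\[
 \|R_su\|^2\le C\iint g_{2s}(x,y)\,|u(y)-u(x)|^2\,d\pi(x)\,d\pi(y)+Cs^2\|u\|^2 .
\]

To bound the double integral, write $y=\exp_xv$, where $|v|$ is the geodesic
distance from $x$ to $y$. By compactness, the Jacobian of this substitution is
bounded and $|x-y|\ge c|v|$. Also
$|u(y)-u(x)|^2\le|v|^2\int_0^1|\nabla u(\exp_xrv)|^2\,dr$. The double integral
is thus at most
\[
 C\int_0^1\!\int_{T\cD}s^{-m/2}e^{-c|v|^2/s}\,|v|^2\,
 |\nabla u(\exp_xrv)|^2\,dv\,d\vol(x)\,dr .
\]
The geodesic flow preserves $|v|$ and, by Liouville's theorem, the measure
$dv\,d\vol(x)$. We may therefore replace $\exp_xrv$ by $x$. Integrating in $v$
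leaves at most $Cs\|\nabla u\|^2$, which proves the lemma. \qed

\section{Regularity and the entropy identity}\label{app:regularity}

For \eqref{entropy} it is enough that $f_t(x)$ be continuously differentiable in
$(t,x)$, as it is for a classical solution. Strict positivity is not needed.
For $\delta>0$, testing \eqref{flow} against $1+\log(f_t+\delta)$ gives
\[
 \partial_t\int(f_t+\delta)\log(f_t+\delta)\,d\pi
 =-\int\frac{f_t}{f_t+\delta}\,\nabla f_t\cdot\nabla L_\ep^{-1}f_t\,d\pi .
\]
Integrate in time and let $\delta\to0$. Since $f_t\ge0$, its gradient vanishes
wherever $f_t$ does, and dominated convergence gives
\[
 \DKL(\hat\mu_t\|\pi)=\DKL(\mu_0\|\pi)-\int_0^tI(f_r)\,dr .
\]
The integrand is continuous in $r$, so \eqref{entropy} follows.

\end{document}
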